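# Sampled Actions Aggregate Everything That Probabilities Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different private observations often communicate only through their forecasts of the correct action. Shi et al. (2026) showed that, on a chained-parity task, exchanging exact probabilities aggregates all information, whereas exchanging best-response actions stalls. We study every finite prior with full support and a binary label. We first identify, by a partition refinement, the most accurate forecast that any protocol based on the agents' posteriors could produce. We then prove that this forecast is always attained when each speaker sends a single action *sampled* from their posterior. Convergence is almost sure and exponentially fast along almost every conversation, with no independence, substitutability, or genericity assumption. Thus one-bit action messages are asymptotically at least as good as exact probabilities. They can be much better, with accuracy near one on priors where exact probabilities stay near one half. On chained parities, sampled actions recover the full-information posterior for every choice of weights.

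## 1 Introduction

When two agents hold different evidence about a decision, they may be unable to show that evidence to each other. They can still say what they think the answer is. How much they learn from such a conversation depends on the form of the messages.

Shi et al. (2026) make this dependence precise in a chained-parity model. If the weights of the model have distinct partial sums, then exchanging exact probabilities reaches the full-information posterior (their Theorem 3.2). If the first weight exceeds the second, then exchanging best-response actions transmits a single bit, however long the agents talk (their Theorem 3.3). They leave a general account of this gap open.

Their positive result concerns one family of priors, and it relies on a round-$k$ message with $2^k$ distinguishable values. General aggregation theorems allow coarser messages, but they assume a signal structure under which agreement forces accuracy (Ostrovsky, 2012; Deshpande et al., 2022; Frongillo et al., 2023; Kong and Schoenebeck, 2023). Without such structure, agents can agree on a forecast that they would abandon if they pooled their observations. We therefore ask:

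> *On an arbitrary prior, how much can agents learn from each other's forecasts, and which messages suffice to learn it?*

### 1.1 Our contributions

We compare three ways of turning a posterior into a message.

1. *Best-response exchange:* the speaker sends the more likely action.
2. *Probability exchange:* the speaker sends the exact posterior.
3. *Sampled exchange:* the speaker draws $M$ independent actions from the posterior and reports the counts. For $M=1$ the message is one action.

The third is an idealization of the sampled-probability protocol that Shi et al. evaluate experimentally.

We first give a ceiling for all protocols of this kind. A partition refinement groups each agent's observations into *forecast types*. No such protocol improves on $p^\dagger$, the posterior given both types (Proposition 3.2).

Our main result is that sampled exchange converges to $p^\dagger$ for every full-support prior and every $M\ge1$ (Theorem 4.1). This gives a necessary and sufficient condition for full aggregation. It also shows that any lasting advantage of probabilities over actions comes from best responding, since randomizing over the same two actions removes it. Exact probabilities can themselves fall far short of the ceiling (Proposition 4.2).

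Finally, we return to chained parities. Sampled actions aggregate all information for all weights. For rapidly decreasing weights we also prove a finite-time bound that is uniform in the length of the chain (Theorem 5.1).

The closest earlier theorem is due to Deshpande et al. (2022), who show that posterior sampling aggregates signals that are conditionally independent given the state. Appendix A discusses this and other related work, and credits the tools we use.

## 2 Preliminaries

Alice observes $x\in X$ and Bob observes $y\in Y$, where $X$ and $Y$ are finite. The correct action is $a^\star\in\{0,1\}$. The common prior has full support:
$$\pi(x,y):=\Pr(x,y)>0,\qquad f(x,y):=\Pr(a^\star=1\mid x,y)\in(0,1).$$
The observations may be correlated. The full-information posterior is $p^\star=f(x,y)$.

**Communication protocol.** Alice speaks in odd rounds and Bob in even rounds. In a *forecast protocol*, the round-$k$ speaker computes
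$$p_k=\Pr(a^\star=1\mid\text{own observation},Z_k),$$
where $Z_k$ is a prescribed function of the transcript, such as the whole transcript or its last message. The speaker then sends a message from a countable set, with a law that depends only on $p_k$ and the transcript. This covers best responses and exact, rounded, distorted, or recalibrated probabilities.

*Sampled exchange* is the forecast protocol in which $Z_k$ is the whole transcript and the message has law $\mathrm{Binomial}(M,p_k)$. The integer $M\geq 1$ is fixed.

**Reweighted forecasts.** Bob's messages reweight his possible observations in Alice's eyes. For a nonzero vector $\psi\in\mathbb R_{\ge0}^Y$, put
$$\rho_x(\psi)=\sum_y\pi(x,y)\psi_y,\qquad u_x(\psi)=\frac1{\rho_x(\psi)}\sum_y\pi(x,y)f(x,y)\psi_y .$$
Then $u_x(\psi)$ is Alice's forecast when she observes $x$ and Bob's messages have likelihood vector $\psi$. Define $\rho_y(\phi)$ and Bob's forecast $v_y(\phi)$ symmetrically, for nonzero $\phi\in\mathbb R^X_{\geq 0}$.

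## 3 What can forecasts reveal?

Two of Alice's observations can be told apart only if they lead her to different forecasts. Her forecasts in turn depend on which of Bob's observations can be told apart. The following definition captures this recursion.

**Definition 3.1 (Forecast types).** Partitions $\mathcal P$ of $X$ and $\mathcal Q$ of $Y$ form a *closed pair* if both of the following hold.

- Whenever $\psi$ is constant on the cells of $\mathcal Q$, the vector $u(\psi)$ is constant on the cells of $\mathcal P$.
- Whenever $\phi$ is constant on the cells of $\mathcal P$, the vector $v(\phi)$ is constant on the cells of $\mathcal Q$.

The *forecast types* are the cells of the coarsest closed pair, and
$$p^\dagger:=\Pr(a^\star=1\mid\text{type of }x,\ \text{type of }y).$$

To construct the coarsest closed pair, start with the trivial partitions. At each step, put $x$ and $x'$ in the same cell exactly when $u_x(\psi)=u_{x'}(\psi)$ for all $\psi$ constant on Bob's current cells, and do the same for Bob. This operation is monotone, so the partitions become finer and stabilize at a closed pair within $|X|+|Y|$ steps. By induction, every closed pair refines every iterate. After clearing denominators, each comparison asks whether a quadratic form is zero, so the construction takes polynomially many arithmetic operations.

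**Proposition 3.2 (No forecast protocol improves on $p^\dagger$).** *In any forecast protocol, neither agent can achieve a smaller expected loss than the Bayes decision for $p^\dagger$, for any loss function of the decision and the label. For squared loss,*
$$\mathbb E(a^\star-p_k)^2=\mathbb E(a^\star-p^\dagger)^2+\mathbb E(p^\dagger-p_k)^2 .$$

*Proof sketch.* By induction, the likelihood of a transcript depends on the observations only through their types. The full proof is in Appendix C.

For example, suppose the label is a noisy XOR of two independent uniform bits. Each agent has one type, so $p^\dagger=1/2$ and every forecast protocol fails.

## 4 When do sampled actions reach the ceiling?

They always do.

**Theorem 4.1 (Sampled exchange is optimal on every prior).** *Fix any finite full-support prior with a binary label, and any $M\ge1$. Under sampled exchange, $p_k\to p^\dagger$ almost surely. Moreover,*
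$$\limsup_{k\to\infty}\frac1k\log|p_k-p^\dagger|<0\qquad\text{almost surely}.$$
*Consequently, the following are equivalent:*

1. *some forecast protocol has $p_k\to p^\star$ in probability;*
2. *$f(x,y)$ depends only on the forecast types of $x$ and $y$;*
3. *exchanging one sampled action per round gives $p_k\to p^\star$ almost surely.*

*Proof sketch.* Merge observations of the same type. The public belief converges to a distribution on a rectangle $X'\times Y'$, on which both agents forecast one value $c$. We must rule out a *false consensus*, in which $f$ differs from $c$ somewhere on this rectangle.

Near such a limit, the messages act on the remaining disagreement as random shears, and products of these shears expand. This alone is insufficient, because the fading observations outside the rectangle might cancel the expansion. We use a planar potential to show that any such cancellation must drive the disagreement to zero exponentially fast. A determinant argument then shows that exponential decay forces certain linear identities to hold after *every* possible transcript. Finally, the likelihoods of distinct types satisfy no nontrivial linear identity, and this gives $f=c$ on the rectangle. The full proof is in Appendix D.

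Exact probabilities lack this guarantee. An exact announcement eliminates some observations for good, including those that would have helped to distinguish the remaining ones.

**Proposition 4.2 (Sampled actions can outperform exact probabilities).** *For every $\varepsilon\in(0,1/4)$ there is a full-support prior with independent observations, $|X|=2$ and $|Y|=4$, on which probability exchange has accuracy at most $1/2+\varepsilon$ in every round, while the accuracy of sampled exchange converges to at least $1-2\varepsilon$.*

Here accuracy is the probability that $\mathbf 1\{p_k\ge1/2\}=a^\star$. The example is in Appendix B.

**Remark 4.3 (Confidence bias and deterministic labels).** Suppose it is commonly known that speakers sample from $\frac12+\gamma(p_k-\frac12)$ for some $\gamma>0$, and that $\hat f=\frac12+\gamma(f-\frac12)$ takes values in $(0,1)$. The conversation is then sampled exchange for $\hat f$, which has the same types as $f$. Hence $p_k\to p^\dagger$ still holds. Any $\gamma<1$ also covers labels that are determined by $(x,y)$.

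## 5 What happens on chained parities?

**Chained-parity task.** In the model of Shi et al., $b_1,\dots,b_K$ are independent uniform signs. Alice sees those with odd index and Bob those with even index. With $S_j=b_1\cdots b_j$,
$$p^\star=\frac12+\sum_{j=1}^K\alpha_jS_j,\qquad \alpha_j>0,\qquad\sum_j\alpha_j<\frac12 .$$

**Theorem 5.1 (Sampled actions aggregate chained parities).** *For all weights and every $M\ge1$, sampled exchange satisfies $p_k\to p^\star$ almost surely and exponentially fast. If in addition $\alpha_j\ge\sum_{i>j}\alpha_i$ for all $j$, then for all $k\ge2$ and $1\le n\le K$,*
$$\mathbb E|p_k-p^\star|\le\frac{5n^{3/2}}{\sqrt{\lfloor k/2\rfloor}}+4\sum_{j>n}\alpha_j .$$
*For $\alpha_j=2^{-j-1}$, this gives an error of $O(k^{-1/2}\log^{3/2}k)$, uniformly in $K$.*

*Proof sketch.* Each refinement step separates one more bit, so all types are singletons. For the rate, an additive test function bounds the error by what the next two messages reveal about the first $n$ bits. Those bits carry only $n\log2$ nats. The full proof is in Appendix E.

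In particular, consider the weights $(0.20,0.15,0.10)$, for which Shi et al. show that best-response exchange misses the Bayes action with probability $1/4$ forever. With the same message alphabet and the same memory, sampled actions eventually identify that action with probability one.

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005.
- M. Atiyah and I. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.
- R. Aumann. Agreeing to disagree. *Annals of Statistics*, 4, 1976.
- M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- P. Bougerol and J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.
- Y.-Y. Chu and X. Shen. What must LLM agents communicate? From information loss to communication failures. arXiv:2611.33318, 2026.
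- N. Collina, S. Goel, V. Gupta, and A. Roth. Tractable agreement protocols. *STOC*, 2025.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. *SODA*, 2026.
- Y. Deshpande, E. Mossel, and Y. Sohn. Agreement and statistical efficiency in Bayesian perception models. arXiv:2205.11561, 2022.
- R. Frongillo, E. Neyman, and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.
- H. Furstenberg. Noncommuting random products. *Transactions of the AMS*, 108, 1963.
- H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 46, 1983.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 28, 1982.
- J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
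- Y. Kong and G. Schoenebeck. False consensus, information theory, and prediction markets. *ITCS*, 2023.
- J.-F. Mertens and S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory*, 14, 1985.
- M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica*, 80, 2012.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.
- M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, and S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215, 2026.

## A Additional Related Work

**Agreement and aggregation.** Aumann (1976), Geanakoplos and Polemarchakis (1982), and Aaronson (2005) establish that Bayesian agents come to agree. Geanakoplos and Polemarchakis also observe that agreement can fail to pool information, although exact announcements are fully revealing for generic priors. Agreement implies accuracy under separability (Ostrovsky, 2012), rectangle substitutes (Frongillo et al., 2023), or conditional independence (Kong and Schoenebeck, 2023). These hypotheses exclude the existence of a false consensus. We allow it to exist and determine whether the conversation converges to it. Collina et al. (2025, 2026) replace Bayesian updating by calibration conditions, which we do not do.

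**Message formats.** Deshpande et al. (2022) analyze posterior sampling on general networks and state spaces, with conditionally independent signals. For two agents with finite observations and a binary label, Theorem 4.1 replaces that hypothesis by full support and identifies the limit even when aggregation is incomplete. Shi et al. remark that exact probabilities need no distinct-partial-sums condition if the whole history is retained; that argument reads each parity off an exact increment. Chu and Shen (2026) quantify the loss from one round of local probability reports. Bedaywi et al. (2026) design efficient communication protocols and give examples in which agreement on an action has poor utility.

**Sources of the techniques.** Forecast types are analogous to belief hierarchies (Mertens and Zamir, 1985). For independent observations, their construction is color refinement of a weighted bipartite graph. Lemma D.2 is a standard argument from the theory of Furstenberg and Kifer (1983). The escape argument in Lemma D.3 follows the pattern of Pemantle (1990). The potential in Lemma D.4 is modeled on the relative-entropy functions of replicator dynamics (Hofbauer and Sigmund, 1998), and on the fact that planar Brownian motion misses points. The test function in Appendix E is a quantitative form of Ostrovsky's certificate for separability.

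## B Example for Section 4

*Proof of Proposition 4.2.* Let $x$ be uniform on $\{0,1\}$. Let $y$ be independent of $x$, with the following law and label probabilities.

| | $y=0$ | $y=1$ | $y=2$ | $y=3$ |
|---|---|---|---|---|
| $\Pr(y)$ | $(1-\varepsilon)/2$ | $(1-\varepsilon)/2$ | $\varepsilon/2$ | $\varepsilon/2$ |
| $f(0,y)$ | $\varepsilon$ | $1-\varepsilon$ | $3/4$ | $1/4$ |
| $f(1,y)$ | $1-\varepsilon$ | $\varepsilon$ | $1/2$ | $1/2$ |

Under probability exchange, Alice first says $1/2$. Bob answers $1/2,1/2,5/8,3/8$ for $y=0,1,2,3$ respectively. Every later message equals $1/2$ if $y\le1$ and $f(x,y)$ otherwise. This holds whether the agents retain the whole transcript or only its last message. The accuracy is therefore at most $(1-\varepsilon)/2+\varepsilon$.

The refinement first splits $Y$ into $\{0,1\},\{2\},\{3\}$. The indicator of $y=2$ then separates Alice's observations, after which the indicator of $x=0$ separates $y=0$ from $y=1$. Thus $p^\dagger=p^\star$. By Theorem 4.1, the accuracy of sampled exchange tends to the Bayes accuracy, which is at least $(1-\varepsilon)^2$. ∎

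## C Proofs for Section 3

*Proof of Proposition 3.2.* We show by induction that a transcript $\mathbf m$ has probability $\phi^{\mathbf m}_x\psi^{\mathbf m}_y$ given $(x,y,a^\star)$, where both vectors are constant on types. Suppose Alice speaks next and $Z_k=z$. Her forecast is
$$u_x\Big(\sum_{\mathbf m:\,Z_k(\mathbf m)=z}\phi^{\mathbf m}_x\,\psi^{\mathbf m}\Big).$$
If the argument is zero, the event is null and we set the forecast to $1/2$. The argument is constant on Bob's types and depends on $x$ only through its type. By closedness, the forecast depends on $x$ only through its type, and so does the law of her message. Bob's turn is symmetric.

The same computation shows that either agent's posterior, given their observation and the whole transcript, is a function of their type and the transcript. The transcript is independent of $a^\star$ given the two types. Hence $p^\dagger$ is the posterior given both types and the transcript. Both claims follow. ∎

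Call a prior *reduced* if all its types are singletons.

**Lemma C.1 (Reduction to types).** *Replacing each observation by its type gives a reduced full-support prior whose full-information posterior is $p^\dagger$. Under sampled exchange, this replacement preserves the joint law of the types and the forecasts.*

*Proof.* If $\psi$ is constant on types, the forecast of one of Alice's types is a weighted average of the equal numbers $u_x(\psi)$ over its members. The same holds for Bob. Thus the two conversations coincide. For the same reason, any closed pair for the new prior lifts to a closed pair for the old one. The lift is at least as coarse as the type partitions, so it equals them. ∎

## D Proofs for Section 4

By Lemma C.1, we assume that the prior is reduced. We condition throughout on the true observations being $(x_0,y_0)$. A random sequence *decays exponentially* if it is $O(e^{-\kappa t})$ for some $\kappa>0$, where the constants may be random.

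### D.1 Limits of the conversation

Let $\phi_x$ be the likelihood of Alice's past messages under $x$, divided by their likelihood under $x_0$. Define $\psi_y$ likewise. The state $\theta=(\phi,\psi)$ lies in the orthant
$$\Theta=\{\phi,\psi\ge0:\ \phi_{x_0}=\psi_{y_0}=1\}$$
and starts at the all-ones vector $\theta_0$. Write $q_m(u)=\binom Mm u^m(1-u)^{M-m}$. Alice sends $m$ with probability $q_m(u_{x_0})$. This applies the map $A_m$, which fixes $\psi$ and multiplies $\phi_x$ by
$$r_x=\frac{q_m(u_x)}{q_m(u_{x_0})}=1+\xi\,(u_x-u_{x_0})+O\big((u_x-u_{x_0})^2\big),\qquad \xi=\frac{m-Mu_{x_0}}{u_{x_0}(1-u_{x_0})}.\tag{1}$$
Bob's maps $B_m$ are symmetric. Forecasts lie in $[\min f,\max f]\subset(0,1)$, so all multipliers and message probabilities are bounded above and away from zero.

A *cycle* is a pair of rounds. If its messages are $\omega=(m,m')$, it applies $T_\omega=B_{m'}A_m$. Let $\theta_t$ be the state after $t$ cycles, and let $\mathcal F_t$ be the corresponding history. For a function $g$ of the state, write $g_t=g(\theta_t)$. Put
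$$d(\theta)=\sum_x\phi_x(u_x-u_{x_0})^2+\sum_y\psi_y(v_y-v_{y_0})^2 .$$

**Lemma D.1 (Convergence).** *Almost surely, $\theta_t$ converges to some $\theta_\infty\in\Theta$, and $\sum_td_t<\infty$.*

*Proof.* Each coordinate is a nonnegative martingale, so it converges. On Alice's turn,
$$\mathbb E\sqrt{r_x}=\Big(\sqrt{u_xu_{x_0}}+\sqrt{(1-u_x)(1-u_{x_0})}\Big)^M\le1-\tfrac12(u_x-u_{x_0})^2 .$$
Hence the sum of $\sqrt{\phi_x}\,(u_x-u_{x_0})^2$ over her turns has expectation at most $2$. As $\phi_x$ is almost surely bounded, her terms in $\sum_td_t$ are summable. The same holds for Bob, since his own message fixes $v$ and changes $\psi$ by bounded factors. ∎

Call $\theta$ a *rest point* if $d(\theta)=0$. Rest points are fixed by every $A_m$ and $B_m$, and $\theta_\infty$ is one. At a rest point, let $X'$ and $Y'$ be the supports of $\phi$ and $\psi$. Then $u$ is constant on $X'$ and $v$ is constant on $Y'$.

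Suppose $(\phi,\psi)$ and $(\phi',\psi')$ are rest points with the same supports. Summing $\pi(x,y)f(x,y)\phi_x\psi'_y$ in both orders gives $v_{y_0}(\phi)=u_{x_0}(\psi')$. So the agents share a value $c\in(0,1)$, which is determined by $(X',Y')$. Let
$$\bar X=\{x:u_x=c\}\supseteq X',\qquad\bar Y=\{y:v_y=c\}\supseteq Y' .$$
We call $(X',Y',\bar X,\bar Y)$ the *shape* of the rest point. There are finitely many shapes. Fix one, and let $\mathcal E$ be the event that $\theta_\infty$ has this shape.

Let $G(x,y)=\pi(x,y)(f(x,y)-c)$, and let $G'$ be its restriction to $X'\times Y'$. Our goal is to show that $\Pr(\mathcal E)>0$ implies $G'=0$. Define
$$\zeta=(\zeta_A,\zeta_B)=(G'^{\top}\phi_{X'},\ G'\psi_{Y'}),$$
$$W=\sum_{x\notin X'}\phi_x+\sum_{y\notin Y'}\psi_y,\qquad F=\sum_{x\notin\bar X}\phi_x+\sum_{y\notin\bar Y}\psi_y .$$
All three vanish at rest points of this shape. Since $\rho_x(u_x-c)=(G\psi)_x$ and $\rho_x\ge\pi(x,y_0)$, and symmetrically for Bob,
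$$|u_x-c|+|v_y-c|=O(|\zeta|+W)\qquad(x\in X',\ y\in Y').\tag{2}$$

On $\mathcal E$, the sequence $F_t$ almost surely decays exponentially. Indeed, for $x\notin\bar X$ the increments of $\log\phi_x$ are bounded, and their conditional means $-M\,\mathrm{KL}(u_{x_0}\|u_x)$ have a strictly negative limit. The strong law for bounded martingale differences applies, and likewise for $y\notin\bar Y$.

Two of the arguments below are local. For each rest point $\theta^*$ of the given shape, they find an open neighborhood $U$ and prove a statement on $\{\theta_\infty\in U\}$. This suffices, because countably many such neighborhoods cover these rest points. At $\theta^*=(\phi^*,\psi^*)$ we use the positive diagonal matrices
$$D_A=\operatorname{diag}\Big(\frac{\phi^*_x}{c(1-c)\rho_x(\psi^*)}\Big)_{x\in X'},\qquad D_B=\operatorname{diag}\Big(\frac{\psi^*_y}{c(1-c)\rho_y(\phi^*)}\Big)_{y\in Y'}.$$

### D.2 Disagreement inside the rectangle is unstable

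Let $L^{(n)}=L_{\omega_n}\cdots L_{\omega_1}$ be a product of i.i.d. matrices drawn from a finite family of invertible matrices, each with positive probability. We use the following published result.

**Furstenberg's theorem** (Furstenberg, 1963; Bougerol and Lacroix, 1985, Part A, Chapter II). *Suppose the matrices lie in $SL_2(\mathbb R)$ and generate an unbounded group that preserves no nonempty finite set of lines. Then there is $\gamma>0$ such that, for each $e\ne0$, almost surely $n^{-1}\log|L^{(n)}e|\to\gamma$.*

**Lemma D.2 (Uniform growth).** *In any dimension, and for any $\lambda\in\mathbb R$, the vectors $e$ for which $\limsup_n n^{-1}\log|L^{(n)}e|\le\lambda$ almost surely form a subspace invariant under every $L_\omega$. If this subspace is zero, then for some $n$,*
$$\min_{|e|=1}\mathbb E\log|L^{(n)}e|>\lambda n .$$

*Proof.* The set is clearly a subspace. Invariance follows by conditioning on the first matrix.

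Suppose that for every $n$ some unit vector $e_n$ has $\mathbb E\log|L^{(n)}e_n|\le\lambda n$. Run the Markov chain $e\mapsto L_\omega e/|L_\omega e|$ from $e_n$, and average its first $n$ distributions. A subsequential limit of these averages is a stationary measure $\nu$ with $\int\mathbb E\log|L_\omega e|\,d\nu(e)\le\lambda$. Some ergodic component satisfies the same inequality. Birkhoff's theorem then gives a unit vector in the subspace. ∎

**Lemma D.3 (The outside mass controls the disagreement).** *Almost surely on $\mathcal E$, there is $C_0<\infty$ such that $|\zeta_t|\le C_0W_t$ for all large $t$.*

*Proof.* We may assume $G'\ne0$. Fix $\theta^*$. The map $A_m$ fixes $\zeta_B$. By (1) and (2), as $\theta\to\theta^*$ it changes $\zeta_A$ by
$$(m-Mc)\,G'^\top D_A\zeta_B+o(|\zeta|)+O(W).$$
Here we used $u_x-c=(\zeta_B)_x/\rho_x+O(W)$ for $x\in X'$. The term containing $u_{x_0}-c$ multiplies $\zeta_A$, so it is $o(|\zeta|)$. Together with the symmetric formula for Bob, this gives
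$$\zeta(T_\omega\theta)=L_\omega\zeta(\theta)+o(|\zeta|)+O(W),\tag{3}$$
where $L_\omega$ is a linear map on $\operatorname{im}G'^\top\oplus\operatorname{im}G'$.

Use the coordinates $(D_B^{1/2}\zeta_A,D_A^{1/2}\zeta_B)$ and a singular value decomposition of $D_A^{1/2}G'D_B^{1/2}$. Then $L_\omega$ is a direct sum, over the positive singular values $\sigma$, of the blocks
$$\begin{pmatrix}1&0\\ \sigma(m'-Mc)&1\end{pmatrix}\begin{pmatrix}1&\sigma(m-Mc)\\0&1\end{pmatrix}.$$
In each block, the generated group contains $\left(\begin{smallmatrix}1&\sigma\\0&1\end{smallmatrix}\right)$ and its transpose. It is therefore unbounded and preserves no nonempty finite set of lines. Take $m,m'$ independent with law $\mathrm{Binomial}(M,c)$. Furstenberg's theorem and Lemma D.2 give $n$ and $\gamma>0$ with $\mathbb E\log|L^{(n)}e|\ge2\gamma$ for all unit vectors $e$.

Now apply (3) and continuity of the message probabilities. There are a bounded open neighborhood $U$ of $\theta^*$ and $\varepsilon>0$ with the following property. From every state in
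$$\mathcal D=\{\theta\in U:\ W<\varepsilon|\zeta|\},$$
the change in $\log|\zeta|$ over $n$ cycles is uniformly bounded and has mean at least $\gamma$. Denote values after these cycles by a superscript $+$. For small $\beta\in(0,1/2)$ and some $\varrho<1$, we obtain
$$\mathbb E|\zeta^+|^{-2\beta}\le\varrho\,|\zeta|^{-2\beta},\qquad \mathbb E\big(W^+/|\zeta^+|\big)^\beta\le\big(W/|\zeta|\big)^\beta .$$
The first inequality follows by expanding the exponential. The second follows from the first by Cauchy–Schwarz, since $W$ is a martingale and hence $\mathbb E(W^+)^{2\beta}\le W^{2\beta}$.

Start in $U$ with $W<2^{-1/\beta}\varepsilon|\zeta|$, and observe the chain every $n$ cycles. By the first inequality it leaves $\mathcal D$ almost surely, because $\zeta$ is bounded on $U$. By the second, with probability at least $1/2$ it still has $W<\varepsilon|\zeta|$ at that time. In that case it has left $U$.

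On $\{\theta_\infty\in U\}$, Lévy's zero–one law shows that the conditional probability of leaving $U$ after time $t$ tends to zero. Hence $W_t\ge2^{-1/\beta}\varepsilon|\zeta_t|$ for all large $t$. ∎

### D.3 Convergence is exponentially fast

Observations in $\bar X\setminus X'$ have the same limiting forecast as the true observation, so their likelihoods might tend to zero slowly. We exclude this next.

**Lemma D.4 (Exponential decay).** *Almost surely on $\mathcal E$, the sequence $|\zeta_t|+W_t$ decays exponentially.*

*Proof.* We construct one distance from rest for each agent. To leading order, their increments are uncorrelated and have equal variance, like the coordinates of planar Brownian motion.

**Step 1: the potential.** Let
$$\mathcal L_A=\Big\{\bar\phi\in\mathbb R^{X'}:\ \sum_{x\in X'}\bar\phi_xG(x,y)=0\text{ for all }y\in\bar Y\Big\},$$
$$V_A=\frac12\min_{\bar\phi\in\mathcal L_A}\sum_{x\in X'}\rho_x\frac{(\phi_x-\bar\phi_x)^2}{\phi_x}+\sum_{x\in\bar X\setminus X'}\rho_x\phi_x .$$
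Define $\mathcal L_B$ and $V_B$ symmetrically. Both $V_A$ and $V_B$ tend to zero on $\mathcal E$. For $\varepsilon>0$, let $V=(V_A+\varepsilon,V_B+\varepsilon)$, and let $R=|V|$ be its Euclidean norm.

Fix a constant $C_0$, and a constant $R_0\le1/2$ to be chosen below. Call a state *good* if:

- all coordinates are at most $C_0$, and those indexed by $X'$ and $Y'$ are at least $1/C_0$;
- $|\zeta|\le C_0W$, $\ F\le\varepsilon^2$, and $R\le R_0$.

In Steps 1–3 we work at a good state. Implied constants depend only on the prior, the shape, $M$, and $C_0$.

Choose a surjective linear map $\Lambda$ with kernel $\mathcal L_A$, and put $z=\Lambda\phi_{X'}$. The first term of $V_A$ equals
$$\tfrac12z^\top\big(\Lambda\operatorname{diag}(\phi_x/\rho_x)\Lambda^\top\big)^{-1}z .$$
Thus $V_A$ is smooth, and its first and second derivatives in $\psi$ are $O(V_A)$. It is convex in $\phi$, because $(\phi_x-\bar\phi_x)^2/\phi_x$ is jointly convex.

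From now on $\bar\phi$ and $\bar\psi$ denote the minimizers, extended by zero. On $X'$ we have $\phi_x-\bar\phi_x=O(\sqrt R)$. Optimality under rescaling of $\bar\phi$ gives $\sum_{X'}\rho_x(\phi_x-\bar\phi_x)\bar\phi_x/\phi_x=0$. This identity and the envelope theorem yield
$$\sum_{x\in\bar X}\rho_x(\phi_x-\bar\phi_x)=O(R),\qquad \phi_x\frac{\partial V_A}{\partial\phi_x}=\rho_x(\phi_x-\bar\phi_x)+O(R\phi_x)\quad(x\in\bar X).\tag{4}$$

We also have $W=O(R)$. For $x\in\bar X$, the definition of $\mathcal L_B$ gives $(G\psi)_x=(G(\psi-\bar\psi))_x$. With (2), it follows that
$$u_x-c=O(R)\ \text{ on }X',\qquad u_x-c=O(\sqrt R)\ \text{ on }\bar X,\tag{5}$$
and symmetrically for Bob. Put $s=\sqrt{d+F}$. Then $s=O(R)$ by (5), and $F\le\varepsilon s\le Rs$.

Finally, let $H=\phi^\top G\psi=\sum_x\rho_x\phi_x(u_x-c)$. This quantity is symmetric in the two agents. Since $\bar\phi^\top G\psi=O(F)$,
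$$\sum_{x\in\bar X}\rho_x(\phi_x-\bar\phi_x)(u_x-c)=H+O(F).\tag{6}$$
Equations (5) and (6) give $H=O(R^{3/2})$. The definition of $H$ and Cauchy–Schwarz give
$$u_{x_0}-c=O(|H|+s).\tag{7}$$

**Step 2: one cycle.** On Alice's turn, $\Delta\phi$ has mean zero and size $O(s)$. Taylor expansion with (1) and (4), followed by (6) and (7), gives
$$\Delta V_A=\xi\sum_{x\in\bar X}\rho_x(\phi_x-\bar\phi_x)(u_x-u_{x_0})+O(Rs)=\xi H+O(Rs+R|H|).$$
Convexity gives $\mathbb E\Delta V_A\ge0$. The derivative bounds give $\Delta V_B=O(Rs)$ and $\mathbb E\Delta V_B=O(Rs^2)$. Moreover,
$$\Delta H=\sum_x\rho_x\,\Delta\phi_x\,(u_x-c)=O\big(s^2+s|u_{x_0}-c|\big)=O(Rs).$$

Alice has moved the state by $O(s)=O(R)$ and changed each coordinate by a bounded factor. Hence (5) persists, $V_A,V_B,W$ remain $O(R)$, and the new values of $s$ and $F$ are $O(s)$ and $O(F)$. The symmetric estimates therefore hold on Bob's turn in terms of the original $R,s,H$.

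Let $\eta$ be Bob's analogue of $\xi$, and put $h=|H|/R=O(\sqrt R)$. Over the whole cycle,
$$\Delta V=H\cdot(\xi,\eta)+O\big(R(s+Rh)\big),\qquad \mathbb E\Delta V_A,\ \mathbb E\Delta V_B\ge-O(Rs^2).\tag{8}$$
Since $\eta$ has mean zero given Alice's message, $\mathbb E\xi\eta=0$. By (5), both $\mathbb E\xi^2$ and $\mathbb E\eta^2$ equal $\tau+O(R)$, where $\tau=M/(c(1-c))$.

**Step 3: a drift inequality.** Let $0<\beta\le1/4$. On the positive quadrant, the function $V\mapsto|V|^\beta$ has nonnegative partial derivatives and Laplacian $\beta^2R^{\beta-2}$. For $j=1,2,3$, its derivatives of order $j$ are $O(\beta R^{\beta-j})$. If $R_0$ is small, (8) gives $|\Delta V|\le R/2$. A second-order Taylor expansion with third-order remainder now yields
$$\begin{aligned}\mathbb E\Delta(R^\beta)&\ge R^\beta\Big[\frac\tau2\beta^2h^2-C\beta\big(hs+s^2+\sqrt R\,h^2\big)\Big]\\&\ge\frac\tau4\beta^2R^\beta h^2-C'\big(s^2+\sqrt R\,h^2\big).\end{aligned}$$
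The second line uses $C\beta hs\le\frac\tau4\beta^2h^2+C^2s^2/\tau$.

Add this inequality to its case $\beta=1/4$. Choose $R_0$ so small that $\frac\tau{64}R^{1/4}\ge2C'\sqrt R$ for $R\le R_0$. Then, at every good state,
$$\mathbb E\Delta\big(R^\beta+R^{1/4}\big)\ge-C_1s^2 .\tag{9}$$
The constants $R_0$ and $C_1$ do not depend on $\varepsilon$ or $\beta$.

**Step 4: stopping.** We use Lemmas D.1 and D.3 and the exponential decay of $F_t$. Almost surely on $\mathcal E$, there are integers $C_0,t_0$ and a rational $\kappa>0$ such that, for all $j\ge t_0$, the coordinate bounds in the definition of a good state hold and
$$|\zeta_j|\le C_0W_j,\quad F_j\le e^{-4\kappa j},\quad (V_A+V_B)(\theta_j)\le\frac{R_0}2,\quad\sum_{i=t_0}^js_i^2\le\frac1{10C_1}.$$
Fix one of the countably many triples $(C_0,t_0,\kappa)$, and let $\mathcal E'\subseteq\mathcal E$ be the corresponding event.

For large $t$, take $\varepsilon=e^{-2\kappa t}$ and $\beta=1/(\kappa t)$, and hold them fixed. Run the chain from time $t$ until one of the conditions above fails. Before then the state is good, and at that time $R\le3R_0/2<1$. On $\mathcal E'$ the chain is never stopped, and $R_j\to\sqrt2\varepsilon$. Optional stopping in (9) therefore gives, on $\mathcal E'$,
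$$R_t^\beta\le(\sqrt2\varepsilon)^\beta+(\sqrt2\varepsilon)^{1/4}+2\big(1-\Pr(\mathcal E'\mid\mathcal F_t)\big)+\frac1{10}.$$
By Lévy's zero–one law, the right side tends to $e^{-2}+1/10<e^{-1}$ almost surely on $\mathcal E'$. Hence $R_t\le e^{-1/\beta}=e^{-\kappa t}$ for all large $t$. Since $|\zeta_t|+W_t=O(R_t)$, the lemma follows. ∎

### D.4 Exponential decay forces an identity

The commutative algebra used from here on can be found in Atiyah and Macdonald (1969). Let $\mathcal R$ be the ring of real rational functions whose denominators have no zero on $\Theta$. It is a localization of a polynomial ring, and hence a Noetherian domain. The maps $A_m$ and $B_m$ are bijections of $\Theta$, inverted by taking reciprocal multipliers. They induce automorphisms of $\mathcal R$, which we write as $\gamma^*g=g\circ\gamma$.

Let $\Gamma$ be the group generated by the maps $T_\omega$. Set
$$T=B_0A_0,\qquad S_A=A_0^{-1}A_1,\qquad S_B=B_1B_0^{-1}.$$
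Then $T_{(m,m')}=S_B^{m'}TS_A^m$, so these three maps generate $\Gamma$. In terms of the odds $o_x=u_x/(1-u_x)$, the map $S_A$ multiplies $\phi_x$ by $o_x/o_{x_0}$.

In a Noetherian ring, an automorphism that maps an ideal into itself maps it onto itself, since the successive preimages form an ascending chain. Thus an ideal closed under every $T_\omega^*$ is $\Gamma$-invariant.

Call a state *reachable* if it equals $T_{\omega_n}\cdots T_{\omega_1}\theta_0$ for some $n\ge0$. Let $J\subset\mathcal R$ be the ideal of functions that vanish at all reachable states. It is radical and $\Gamma$-invariant.

**Derivatives at a rest point.** Fix a rest point $\theta^*$, with maximal ideal $\mathfrak m\subset\mathcal R$. Use local coordinates $(z,w)$, where $w$ lists the likelihoods outside $X',Y'$ and $z$ lists the deviations of the other free coordinates from $\theta^*$. The derivatives of $A_m$ and $B_m$ multiply each coordinate $w_i$ by a positive scalar.

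Identify the tangent subspace $\{w=0\}$ with $(\mathbb R^{X'}/\mathbb R\phi^*)\oplus(\mathbb R^{Y'}/\mathbb R\psi^*)$. By (1), the derivatives act on it as $1+(m-Mc)N_A$ and $1+(m-Mc)N_B$, where
$$N_A(\dot\phi,\dot\psi)=(D_AG'\dot\psi,\ 0),\qquad N_B(\dot\phi,\dot\psi)=(0,\ D_BG'^\top\dot\phi).$$
Since $N_A^2=N_B^2=0$, the derivatives of $S_A,S_B,T$ on this subspace are
$$e^{N_A},\qquad e^{N_B},\qquad e^{-McN_B}e^{-McN_A}.\tag{10}$$

**Lemma D.5 (Local structure).** *For every $j\ge1$, the maps $S_A^*,S_B^*,T^*$ have only positive real eigenvalues on $\mathcal R/\mathfrak m^j$. On each simple $\Gamma$-subquotient of this space, they have the form*
$$S_A^*=\lambda_Ae^{n_A},\qquad S_B^*=\lambda_Be^{n_B},\qquad T^*=\lambda_T\,e^{-Mc\,n_A}e^{-Mc\,n_B},\tag{11}$$
*where $\lambda_A,\lambda_B,\lambda_T$ are positive scalars and $n_A,n_B$ are nilpotent.*

*Proof.* On $\mathbb R^{X'}\oplus\mathbb R^{Y'}$, the maps $N_A$ and $N_B$ are adjoint for the inner product given by $D_A^{-1}\oplus D_B^{-1}$. The third map in (10) is therefore positive definite there, and the first two are unipotent. So all three derivatives have positive eigenvalues.

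The space $\mathfrak m^i/\mathfrak m^{i+1}$ consists of homogeneous polynomials of degree $i$ in $(z,w)$, on which $\Gamma$ acts through its derivatives. The eigenvalues are products of those above, which proves the first claim.

Filter these spaces further by degree in $w$. The graded pieces are direct sums of spaces of the form $w^\alpha\cdot\{\text{homogeneous polynomials in }z\text{ of a fixed degree}\}$. On each of them (11) holds, with $n_A,n_B$ the derivations induced by $N_A,N_B$. The operator $n_A=\log(S_A^*/\lambda_A)$ is a polynomial in $S_A^*$, and likewise for $n_B$. Hence (11) passes to subquotients. The Jordan–Hölder theorem gives the second claim. ∎

**Lemma D.6 (An identity on all transcripts).** *If $\Pr(\mathcal E)>0$, then for every $y\in Y'$ the linear form $P=\sum_{x\in X'}G(x,y)\phi_x$ belongs to $J$.*

*Proof.* Suppose $P\notin J$. Fix a rest point $\theta^*$ of the given shape and a rational $\kappa>0$. We will find an open neighborhood $U$ of $\theta^*$ for which
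$$\Pr\big(\theta_\infty\in U\text{ and }P(\theta_t)=O(e^{-\kappa t})\big)=0.\tag{12}$$
As $P$ is a coordinate of $\zeta$, Lemma D.4 then gives $\Pr(\mathcal E)=0$, a contradiction.

Let $I$ be the ideal generated by the translates $P\circ T_{\omega_n}\cdots T_{\omega_1}$, for $n\ge0$. It is $\Gamma$-invariant. The space $I/\mathfrak mI$ is finite-dimensional and is spanned by the images of these translates.

**Step 1: each $T_\omega^*$ has determinant one on every simple quotient of $I/\mathfrak mI$.** By the Artin–Rees lemma, $I\cap\mathfrak m^j\subseteq\mathfrak mI$ for some $j$. Such a quotient is therefore a subquotient of $\mathcal R/\mathfrak m^j$, and (11) applies. The image $\bar P$ of $P$ is nonzero, because its translates span. It suffices to show that the three scalars in (11) equal one.

Since $S_B^*P=P$, we have $\lambda_B=1$ and $n_B\bar P=0$.

For $x\in X'$, put $\delta_x=o_x/o_{x_0}-1\in\mathfrak m$. Then
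$$P^{(i)}:=(S_A^*-1)^iP=\sum_{x\in X'}G(x,y)\phi_x\delta_x^i\ \in I.$$
Each $\delta_x$ is a root of $\prod_{x'\in X'}(Z-\delta_{x'})$, whose nonleading coefficients lie in $\mathfrak m$. Hence $P^{(|X'|)}\in\mathfrak mI$, and so $\lambda_A=1$.

For the last scalar, note that $1+u_{x_0}\delta_x=(1-u_{x_0})/(1-u_x)$ is a unit of $\mathcal R$, and that
$$T^*P=\sum_{x\in X'}G(x,y)\phi_x(1+u_{x_0}\delta_x)^{-M}.$$
Define $\ell\in\mathcal R[Z]$ by
$$(1+u_{x_0}Z)\,\ell(Z)=1-\prod_{x\in X'}\Big(1-\frac{1+u_{x_0}Z}{1+u_{x_0}\delta_x}\Big).$$
Then $\ell(\delta_x)=(1+u_{x_0}\delta_x)^{-1}$ for all $x\in X'$. In particular $\ell(0)=1$, since $\delta_{x_0}=0$. Expanding $\ell^M$ shows that $T^*P\in P+\sum_{i\ge1}\mathcal RP^{(i)}$. Thus
$$T^*\bar P\in\bar P+\operatorname{span}\{n_A^i\bar P:i\ge1\}.$$
On the other hand, (11) gives $T^*\bar P=\lambda_Te^{-Mc\,n_A}\bar P$. Since $n_A$ is nilpotent, $\bar P$ does not lie in that span. Therefore $\lambda_T=1$.

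**Step 2: proof of (12).** Choose translates $g_1,\dots,g_r$ of $P$ whose images form a basis of $I/\mathfrak mI$, and write $g=(g_1,\dots,g_r)^\top$. By Nakayama's lemma, some element of $\mathcal R$ equal to $1$ at $\theta^*$ multiplies $I$ into the ideal $(g_1,\dots,g_r)$. Near $\theta^*$ this has two consequences.

First, $g(\theta)\ne0$ at every reachable $\theta$. Otherwise $I$ would vanish at $\theta$, and hence on its $\Gamma$-orbit. That orbit contains all reachable states, so we would have $P\in J$.

Second, $g(T_\omega\theta)=L_\omega(\theta)g(\theta)$ for continuous matrices $L_\omega(\theta)$. The matrices $L_\omega(\theta^*)$ give the action dual to that on $I/\mathfrak mI$. They are therefore invertible, and by Step 1 they have determinant one on every minimal nonzero invariant subspace. In particular, their products cannot tend to zero on a nonzero invariant subspace.

Apply Lemma D.2 with $\lambda=-\kappa/2$ to these matrices, using the message probabilities at $\theta^*$. By continuity, there are $n$ and an open neighborhood $U$ with the following property. From every reachable state in $U$, the change in $\log|g|$ over $n$ cycles is uniformly bounded and has mean at least $-\kappa n/2$. The martingale strong law gives, almost surely on $\{\theta_\infty\in U\}$,
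$$\liminf_{j\to\infty}\frac1{jn}\log|g(\theta_{jn})|\ge-\frac\kappa2 .$$

Hence some $g_i$ satisfies $|g_i(\theta_t)|\ge e^{-3\kappa t/4}$ infinitely often. The finite word of messages defining $g_i$ has conditional probability bounded below at every time. By the conditional Borel–Cantelli lemma, this word follows infinitely many of those times. At the end of each such occurrence, $P$ takes the value $g_i(\theta_t)$. Thus $P(\theta_t)$ is not $O(e^{-\kappa t})$, which proves (12). ∎

### D.5 Distinct types satisfy no linear identity

**Lemma D.7 (Irreducibility).** *The ideal $J$ is prime.*

*Proof.* By Lemma D.1, some rest point is a limit of reachable states. Its maximal ideal $\mathfrak m$ contains $J$, and hence contains one of the finitely many minimal primes over $J$. Call this prime $\mathfrak p$.

Let $\gamma\in\{S_A,S_B,T\}$. The automorphism $\gamma^*$ permutes the minimal primes, so $(\gamma^*)^n\mathfrak p=\mathfrak p$ for some $n\ge1$. A linear map with positive eigenvalues is a polynomial in its $n$th power. By Lemma D.5, we obtain $\gamma^*\mathfrak p\subseteq\mathfrak p+\mathfrak m^j$ for every $j$. Krull's intersection theorem in the domain $\mathcal R/\mathfrak p$ gives $\bigcap_j(\mathfrak p+\mathfrak m^j)=\mathfrak p$. Thus $\mathfrak p$ is $\Gamma$-invariant.

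The intersection $J'$ of the other minimal primes is then also invariant; take $J'=\mathcal R$ if there are none. Since $J=\mathfrak p\cap J'$, one of $\mathfrak p$ and $J'$ vanishes at $\theta_0$. By invariance, that ideal vanishes at every reachable state and so is contained in $J$. It cannot be $J'$, because $J'\not\subseteq\mathfrak p$. Hence $J=\mathfrak p$. ∎

**Lemma D.8 (No linear identity).** *For a reduced prior, $J$ contains no nonzero linear form in $(\phi_x)_{x\in X}$.*

*Proof.* Write $x\sim x'$ if $u_x-u_{x'}\in J$, and $y\sim y'$ if $v_y-v_{y'}\in J$. Alice's multipliers in a cycle are determined by $u$ at its start, and Bob's by $v$ at its end. Hence, at reachable states, $\phi$ and $\psi$ are constant on equivalence classes. Choose one representative of each class.

*Claim.* A quadratic form of rank at most four in Alice's representative variables $\phi_i$ that vanishes at all reachable states is the zero form. The same holds for Bob.

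Suppose $Q$ is a nonzero such form for Alice. Group its monomials $\phi_i\phi_j$ according to the image $\chi$ of $o_io_j$ in $\mathcal R/J$. This writes $Q=\sum_\chi Q_\chi$ as a sum of nonzero forms. Invariance of $J$ under $S_A$ gives $\sum_\chi\chi^nQ_\chi=0$ in $\mathcal R/J$ for all $n\ge0$. As $\mathcal R/J$ is a domain, the Vandermonde determinant shows that each $Q_\chi$ lies in $J$.

Since $J$ is prime, there is a reachable state $\theta$ at which the distinct $\chi$ take distinct values. Choose the $\chi$ with the largest value. As a quadratic form in indeterminates $Z_i$,
$$Q_\chi(Z)=\lim_{n\to\infty}\chi(\theta)^{-n}\,Q\big((o_i(\theta)^nZ_i)_i\big).$$
So $Q_\chi$ has rank at most four.

The $o_i$ are positive units that are distinct modulo $J$. Therefore different monomials of $Q_\chi$ share no variable, and at most one of them is a square. Three monomials would give rank at least five. A single monomial cannot vanish, since reachable states have positive coordinates. Thus there are exactly two, and at all reachable states
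$$\phi_i\phi_j=\text{const}\cdot\phi_{i'}\phi_{j'},\qquad\{i,j\}\cap\{i',j'\}=\varnothing .$$
Comparing this identity before and after the messages $m=M$ and $m=0$ gives
$$u_iu_j=u_{i'}u_{j'},\qquad(1-u_i)(1-u_j)=(1-u_{i'})(1-u_{j'}).$$
The two pairs have the same sum and product, so $(u_i-u_{i'})(u_i-u_{j'})\in J$. This contradicts primality.

For Bob, the same argument gives the last identity at $T\theta$ for every reachable $\theta$. This suffices because $J$ is $\Gamma$-invariant. The claim is proved.

Now suppose $x\sim x'$. Restricted to vectors $\psi$ that are constant on classes, the expression
$$\rho_x(\psi)\rho_{x'}(\psi)\big(u_x(\psi)-u_{x'}(\psi)\big)$$
is a difference of two products of linear forms. It therefore has rank at most four, and by the claim it vanishes identically. Together with the symmetric statement, this shows that the equivalence classes form a closed pair. The prior is reduced, so the classes are singletons. Applying the claim to the square of a linear form proves the lemma. ∎

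### D.6 Proof of Theorem 4.1

Consider any shape with $\Pr(\mathcal E)>0$. Lemmas D.6 and D.8 give $G'=0$. Since $(x_0,y_0)\in X'\times Y'$, we have $c=f(x_0,y_0)$.

The actual forecasts are $p_{2t+1}=u_{x_0}(\theta_t)$ and $p_{2t}=v_{y_0}(\theta_t)$. By (2) and Lemma D.4, they converge to $c$ exponentially fast, almost surely on $\mathcal E$. There are finitely many shapes and pairs $(x_0,y_0)$, so the convergence statement holds for reduced priors. Lemma C.1 extends it to all priors.

For the equivalence, condition 2 says that $p^\dagger=p^\star$. It therefore implies condition 3, which implies condition 1. Under condition 1, Proposition 3.2 gives $\mathbb E(a^\star-p^\star)^2\ge\mathbb E(a^\star-p^\dagger)^2$. The right side equals $\mathbb E(a^\star-p^\star)^2+\mathbb E(p^\star-p^\dagger)^2$, so $p^\dagger=p^\star$. ∎

## E Proofs for Section 5

*Proof of Theorem 5.1.*

**Types.** We show by induction on $j$ that $b_j$ is determined by the type of the agent who observes it. Suppose this holds for all earlier bits. Reweight the other agent's observations by the indicator that all their bits with index below $j$ equal $+1$. This weight is constant on types.

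Every parity $S_i$ with $i>j$ contains the bit $b_{j+1}$, which remains unobserved and uniform. The resulting forecast is therefore $\frac12+\sum_{i\le j}\alpha_iS_i$. Two observations of the same type have the same earlier bits and give the same forecast. Since $\alpha_j\ne0$, they have the same $b_j$. Thus $p^\dagger=p^\star$, and Theorem 4.1 applies.

**A cycle that reveals little.** Let $N=\lfloor k/2\rfloor$. By the chain rule, one of the first $N$ cycles has conditional mutual information at most $(n\log2)/N$ with $(b_1,\dots,b_n)$, given the preceding transcript $\mathbf m$. Let its messages be $(m,m')$, and put $\bar p=\mathbb E[p^\star\mid\mathbf m]$. Write $x_{\le n}$ and $y_{\le n}$ for the agents' bits with index at most $n$. The tower property gives
$$\tilde u:=\mathbb E[p^\star\mid x_{\le n},\mathbf m]=\mathbb E[m/M\mid x_{\le n},\mathbf m],$$
$$\tilde v:=\mathbb E[p^\star\mid y_{\le n},\mathbf m]=\mathbb E[m'/M\mid y_{\le n},\mathbf m].$$
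By Pinsker's inequality, both $\mathbb E|\tilde u-\bar p|$ and $\mathbb E|\tilde v-\bar p|$ are at most $\delta:=\sqrt{n\log2/(2N)}$.

**An additive test function.** Given $\mathbf m$, define reference parities recursively. Set $S^0_0=1$. Set $S_j^0=+1$ if $\bar p\ge\frac12+\sum_{i<j}\alpha_iS_i^0$, and $S_j^0=-1$ otherwise. Let $b_j^0=S_{j-1}^0S_j^0$.

Suppose $b$ first differs from $b^0$ at index $j$. Since $\alpha_j\ge\sum_{i>j}\alpha_i$, the numbers $p^\star$ and $\bar p$ lie weakly on opposite sides of $\frac12+\sum_{i<j}\alpha_iS^0_i$, and
$$-S_j^0(p^\star-\bar p)=|p^\star-\bar p|.$$

Let $g_A=-(n+1-j)S_j^0$, where $j\le n$ is the first of Alice's indices with $b_j\ne b_j^0$. Set $g_A=0$ if there is none, and define $g_B$ likewise. Let $D$ be the event that $b$ and $b^0$ differ within the first $n$ indices. The earlier of the two deviations has a coefficient larger by at least one, so
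$$(g_A+g_B)(p^\star-\bar p)\ge|p^\star-\bar p|\,\mathbf 1_D .$$
Taking expectations gives
$$\mathbb E\big[|p^\star-\bar p|\mathbf 1_D\big]\le\mathbb E[g_A(\tilde u-\bar p)]+\mathbb E[g_B(\tilde v-\bar p)]\le2n\delta .$$

Put $r_n=\sum_{j>n}\alpha_j$. Given $\mathbf m$, on $D^c$ the value $p^\star$ is within $r_n$ of a constant. Since $\mathbb E[p^\star-\bar p\mid\mathbf m]=0$,
$$\begin{aligned}\mathbb E\big[|p^\star-\bar p|\mathbf 1_{D^c}\mid\mathbf m\big]&\le\big|\mathbb E[(p^\star-\bar p)\mathbf 1_{D^c}\mid\mathbf m]\big|+2r_n\\&\le\mathbb E\big[|p^\star-\bar p|\mathbf 1_D\mid\mathbf m\big]+2r_n .\end{aligned}$$
Hence $\mathbb E|p^\star-\bar p|\le4n\delta+2r_n$.

The round-$k$ speaker knows $\bar p$, so Jensen's inequality gives $\mathbb E|p_k-\bar p|\le\mathbb E|p^\star-\bar p|$. Therefore $\mathbb E|p_k-p^\star|\le8n\delta+4r_n$, and the stated bound follows from $8\sqrt{(\log2)/2}<5$. For $\alpha_j=2^{-j-1}$, take $n=\min\{K,\lceil\log_2k\rceil\}$. ∎

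## F Limitations

Our agents are exact Bayesians who know the prior and retain the transcript. The probability protocol of Shi et al. needs only the last message and finishes a chained parity in $K$ rounds, whereas sampled exchange converges only in the limit. The constants in the exponential rate of Theorem 4.1 depend on the prior and on the realized conversation, and we give an explicit finite-time bound only in Theorem 5.1. We characterize what the best forecast protocol can learn, but not the priors on which best-response exchange in particular stalls. The proof uses two agents, a binary label, and positive probability for every pair of observations. Whether the theorem holds without these restrictions remains open.
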